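# A Large Dimensional Minimax Study of Class-Wise Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well two Gaussian classes in dimension $p$ can be separated by rules that, like regularized QDA, compute one score from the $n$ training samples of each class and compare the two. The scores may be arbitrary measurable functions. For unrestricted covariance matrices, $\limsup p/n<1$ and $n=o(p^2)$, the minimax error at Mahalanobis distance $\Delta$ is $\Phi(-\Delta^2\sqrt{n-p}/(2p))+o(1)$, and a dimension-corrected QDA attains it. The separation $\Delta^2\asymp\sqrt p$ that QDA needs when $n\asymp p$ is therefore the price of fitting the classes separately, and no regularizer or density model avoids it. For well-conditioned covariance matrices we also find the exact limit, which is attained by the nearest centroid rule. Finally, we let the two classes exchange $k$ bits. When $n/p\to\infty$, estimating the covariance brings no worst-case gain if $n(k+1)\ll p^2$, whereas the Bayes error is reached if $n(k+1)\gg p^2$.

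## I. Introduction

Linear and quadratic discriminant analysis (LDA and QDA) are usually told apart by the shape of their decision boundaries. They also differ in how they are trained. LDA pools both classes to estimate one covariance matrix. QDA fits each class on its own, and the classes meet only when their scores are compared. We call such a rule *class-wise*. Other examples are disjoint principal component models [1] and the generative classifiers of class-incremental learning [2].

The errors of particular discriminants in large dimension are well understood. The formulas of Deev and Raudys for LDA and QDA are reviewed in [3]. Regularized LDA (R-LDA) is analyzed in [4], [5]. Elkhalil, Kammoun, Couillet, Al-Naffouri and Alouini [6] treated R-LDA and regularized QDA (R-QDA) together for $n\asymp p$ and found a large gap between them. R-LDA uses a squared distance of order $1$ between the means, while R-QDA ignores this distance until it is of order $\sqrt p$. Yang and Cheng [7] met the same scale for a dimension-corrected QDA, and [8] compares such growth rates with those of an oracle.

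These works leave open whether a better regularizer, or a different score altogether, could close the gap. Lower bounds such as those of [9], [10] cannot decide this, because they apply equally to rules that pool the classes.

We answer the question by finding the minimax error over all class-wise rules. The contributions are the following.

- For unrestricted covariance matrices, corrected QDA is asymptotically minimax, with the exact constant (Theorem 1).
- For well-conditioned covariance matrices and $n\asymp p$, no class-wise rule beats the nearest centroid rule. This holds for every spectrum under a random orientation, and also in the minimax sense (Theorem 2, Corollary 1).
- With condition number at most $\kappa$ and $n\ge2p$, vanishing error is possible exactly when $\Delta^2\gg\min\{\kappa,1+p/\sqrt n\}$ (Theorem 3).
- If $k$ bits may be exchanged and $n\gg p$, the benefit of pooling appears at $n(k+1)\asymp p^2$ (Theorem 4).

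The errors of the two optimal rules are essentially known [3], [7], [11]. What is new is that no other class-wise rule does better.

Several ideas in the proofs come from elsewhere. Comparing joint laws with equal marginals is the principle of zero-rate multiterminal testing [12]. We use an inequality of Hadar, Liu, Polyanskiy and Shayevitz [13], and adapt their device of absorbing correlation into shared randomness. The prior for Theorem 1 is modelled on Stein's use of the triangular group [14]. The protocol for Theorem 4 uses correlated sampling [15] in its Poisson form [16].

Section II defines the rules, Section III states the minimax results, Section IV treats the exchange of bits, and Section V concludes. All proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm and $|A|$ the determinant. $\Phi$ is the standard normal distribution function. TV and KL denote total variation and Kullback–Leibler divergence. Limits are taken as $p\to\infty$, and parameters may depend on $p$ unless they are called fixed.

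## II. Class-Wise Rules for Binary Classification

Class $i\in\{0,1\}$ has law $\mathcal N_i=N(\mu_i,\Sigma_i)$ on $\mathbb R^p$, with $\Sigma_i\succ0$, and a training set $\mathcal T_i$ of $n$ independent samples. The test point $x$ is drawn from $\mathcal N_y$, where $y$ is uniform on $\{0,1\}$. With $\hat\mu_i$ and $\hat\Sigma_i$ the sample mean and covariance, put
$$\mu=\mu_0-\mu_1,\qquad a_i=x-\hat\mu_i,\qquad W_i=(n-1)\hat\Sigma_i .$$

**Definition 1.** In a *$k$-bit rule*, party $i$ sees $(x,\mathcal T_i)$ and a shared random seed independent of the data. The parties exchange at most $k$ bits, in any number of rounds. Each then computes a real score $s_i$ from all it has seen, and the decision is $\hat y=\mathbf 1\{s_1>s_0\}$. A *class-wise rule* is a $0$-bit rule.

The scores have unlimited precision and need only be measurable. R-QDA is the class-wise rule with $s_i=-a_i^TH_ia_i+\log|H_i|$, where $H_i=(I+\gamma\hat\Sigma_i)^{-1}$. Two further class-wise rules will turn out to be optimal:
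$$s_i^{\rm QDA}=-(n-p)\,a_i^TW_i^{-1}a_i-\log|W_i|,\qquad s_i^{\rm NC}=-\|a_i\|^2. \tag{1}$$
The first is essentially the corrected QDA of [7]. The second is the nearest centroid rule.

We use two parameter sets.

- $\Theta(\Delta,\kappa)$ contains the pairs with $\Sigma_0=\Sigma_1=\Sigma$, $\mu^T\Sigma^{-1}\mu\ge\Delta^2$ and $\|\Sigma\|\|\Sigma^{-1}\|\le\kappa$, where $1\le\kappa\le\infty$.
- $\Theta'(\Delta,K)$ contains the pairs with $K^{-1}\Sigma_0\preceq\Sigma_1\preceq K\Sigma_0$ and $2\,{\rm KL}(\mathcal N_i\|\mathcal N_{1-i})\ge\Delta^2$ for both $i$.

Thus $\Theta'(\Delta,1)=\Theta(\Delta,\infty)$. As in [6], the common location of the means is unrestricted. The minimax error is
$$\epsilon_k^*(\Theta)=\inf_{k\text{-bit rules}}\ \sup_{\Theta}\ \mathbb P(\hat y\ne y).$$

For comparison, pooled LDA at a fixed Mahalanobis distance $\Delta$, with $p/n\to c<2$, has limiting error [3]
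$$\Phi\left(-\frac{\Delta^2}{2}\sqrt{\frac{1-c/2}{\Delta^2+2c}}\right), \tag{2}$$
whatever the common covariance matrix.

## III. Main Results

### A. Unrestricted Covariance Matrices

**Assumption 1 (Data scaling).** $\limsup p/n<1$.

**Assumption 2 (Exchange scaling).** $(k+1)\sqrt n/p\to0$.

For class-wise rules, Assumption 2 says that $n=o(p^2)$. For $n\asymp p$, it allows $o(\sqrt p)$ bits.

**Theorem 1.** *Let Assumptions 1 and 2 hold and fix $K\ge1$. For every sequence $\Delta>0$,*
$$\epsilon_k^*\big(\Theta'(\Delta,K)\big)=\Phi\left(-\frac{\Delta^2\sqrt{n-p}}{2p}\right)+o(1).$$
*The corrected QDA in (1) attains this value.*

*Proof.* Given in Appendix C. ∎

**Remark 1.** The optimal rule has no tuning parameter and exchanges no bits. The value does not depend on $K$, so knowing that the two covariance matrices are equal is of no use to a class-wise rule in the worst case.

### B. Well-Conditioned Covariance Matrices

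The least favorable matrices in Theorem 1 are ill-conditioned. We now turn to bounded spectra and a bounded distance between the means. Here $p$ may exceed $n$.

**Assumption 3 (Proportional scaling).** $p/n\to c\in(0,\infty)$, and $k$ is fixed.

**Assumption 4 (Mean and covariance scaling).** $\Sigma\succ0$ and $\Lambda\succeq0$ are deterministic, with $\|\Sigma\|$, $\|\Sigma^{-1}\|$ and $\|\Lambda\|$ bounded. The class parameters are
$$\Sigma_0=\Sigma_1=U\Sigma U^T,\qquad \mu_1=\zeta,\qquad \mu_0=\zeta+U\delta,$$
where $U$ is Haar orthogonal, $\zeta\sim N(0,MI)$ and $\delta\sim N(0,\Lambda/p)$, all independent.

This is a random effects model as in [5], placed in an unknown position. The error of a rule invariant under rigid motions, such as R-QDA, does not depend on $(U,\zeta)$.

**Theorem 2.** *Let Assumptions 3 and 4 hold, with $M$ growing sufficiently fast. The smallest average error of a $k$-bit rule, even one that knows $\Sigma$ and $\Lambda$, is*
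$$\Phi\left(-\frac{\frac1p\operatorname{tr}\Lambda}{2\sqrt{\frac1p\operatorname{tr}\Lambda\Sigma+\frac2n\operatorname{tr}\Sigma^2}}\right)+o(1).$$
*The nearest centroid rule attains this value.*

**Corollary 1.** *Under Assumption 3, for fixed $\Delta>0$ and $\kappa<\infty$,*
$$\epsilon_k^*\big(\Theta(\Delta,\kappa)\big)\to\max_{1\le t\le\kappa}\Phi\left(-\frac{\Delta^2t}{2\sqrt{\Delta^2\big((1+\kappa)t-\kappa\big)+2c\kappa^2}}\right), \tag{3}$$
*and the nearest centroid rule is asymptotically minimax.*

*Proof.* Both statements are proved in Appendix D. ∎

### C. Growth of the Condition Number

The next bound connects the two regimes.

**Proposition 1.** *For each $\eta>0$ there is a constant $C_\eta$ with the following property. Suppose that $n\ge p$ and $\kappa<\infty$, that $\Delta^2/\kappa$ and $\Delta^2\sqrt n/p$ are bounded, and that $(k+1)n\Delta^2/p^2\to0$. Then*
$$\epsilon_k^*\big(\Theta(\Delta,\kappa)\big)\ge\Phi\left(-(1+\eta)\frac{\sqrt\kappa}{1+\kappa}\Delta-C_\eta\frac{\sqrt n}{p}\Delta^2\right)-o(1).$$

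**Theorem 3.** *Let $n\ge2p$. For arbitrary sequences $\Delta>0$ and $\kappa\in[1,\infty]$,*
$$\epsilon_0^*\big(\Theta(\Delta,\kappa)\big)\to0\quad\Longleftrightarrow\quad\frac{\Delta^2}{\min\{\kappa,\ 1+p/\sqrt n\}}\to\infty .$$

*Proof.* Both statements are proved in Appendix E. ∎

### D. Some Special Cases

a) Let $n=2p$ and $\Delta^2=o(\sqrt p)$. Every class-wise rule is asymptotically no better than a coin toss somewhere in $\Theta(\Delta,\infty)$, although (2) is already small for a large constant $\Delta$.

b) For $n=2p$, a condition number of order $\sqrt p$ is necessary and sufficient to force the scale $\Delta^2\asymp\sqrt p$ on all class-wise rules.

c) For $n=2p$, $\Delta=4$ and $\kappa=100$, the limit (3) is about $0.468$. The error (2) of pooled LDA is about $0.046$.

## IV. Trading Training Samples for Exchanged Bits

When $p/n\to0$, pooled LDA attains the Bayes error $\Phi(-\Delta/2)$. The following theorem shows how much contact between the classes this takes.

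**Theorem 4.** *Let $p/n\to0$, and fix $\Delta>0$ and $\kappa\in[1,\infty]$. Then*
$$\epsilon_k^*\big(\Theta(\Delta,\kappa)\big)\to
\begin{cases}
\Phi\left(-\dfrac{\sqrt\kappa}{1+\kappa}\Delta\right)&\text{if } n(k+1)/p^2\to0,\\[3mm]
\Phi(-\Delta/2)&\text{if } n(k+1)/p^2\to\infty .
\end{cases}$$
*For $\kappa=\infty$ the first value is read as $1/2$.*

*Proof.* Given in Appendix F. ∎

**Remark 2.** The first value is the worst-case error that Bickel and Levina [11] obtained for a rule that ignores correlations. By Theorem 4, no class-wise rule improves on it with $o(p^2)$ samples, whereas pooling needs only $n\gg p$.

## V. Concluding Remarks

For unrestricted covariance matrices, the scale $\sqrt p$ found in [6] for R-QDA is forced on every rule that fits the classes separately. Within this family, corrected QDA is minimax when the covariance is unrestricted, and the nearest centroid rule is minimax when it is well-conditioned. Doing better requires prior knowledge of the parameters or a substantial exchange between the classes.

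We have not determined the exact constants in the transition windows $n(k+1)\asymp p^2$ and $\kappa\asymp p/\sqrt n$. Unequal training sizes are also left for future work.

## Appendix A: Preliminary Lemmas

Definition 1 makes sense for any pair of inputs. For two laws of such a pair, let
$${\rm dist}_k(P,Q)=\sup_{k\text{-bit rules}}|P(\hat y=1)-Q(\hat y=1)|.$$
This quantity satisfies the triangle inequality and is at most TV. It does not increase when each party processes its own input using shared randomness. To bound it, we may condition on any variable that has the same law under $P$ and $Q$, and then average.

Let $P_y$ be the law of the inputs given the label $y$, averaged over a prior. For any laws $Q_0,Q_1$, every $k$-bit rule has average error at least
$$\tfrac12\int\min(dQ_0,dQ_1)-\max_y{\rm dist}_k(P_y,Q_y). \tag{4}$$
The first term is the Bayes error between $Q_0$ and $Q_1$. Each of our lower bounds constructs laws $Q_y$ that a $k$-bit rule cannot tell from $P_y$ and for which this Bayes error can be computed.

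We also use a fact about diffuse priors. Let $\zeta\sim N(0,M\Omega)$, with $\Omega\succ0$, be independent of a pair $(\nu,Z)$ whose law does not depend on $M$. By dominated convergence,
$${\rm TV}\big((\zeta+\nu,Z),(\zeta,Z)\big)\to0\quad\text{as }M\to\infty. \tag{5}$$

Finally, we need the following result [13, Eq. (10), Theorems 4 and 5]. Suppose that two parties hold the two sides of finitely many i.i.d. standard Gaussian pairs with correlation $\rho$. If $\Pi$ is the transcript of an interactive protocol of at most $b$ bits, then
$${\rm KL}(P^\rho_\Pi\,\|\,P^0_\Pi)\le\rho^2\,b\log2. \tag{6}$$

**Lemma 1.** *Let $\bar P$ be a product law, $N\ge2$ an integer, and $k_N=k+2\lceil\log_2 2N\rceil$.*

*(a) If $|P(F\times G)-\bar P(F\times G)|\le\varepsilon$ for all measurable $F,G$, then ${\rm dist}_k(P,\bar P)\le1/N+2^{k_N}\varepsilon$.*

*(b) Let $P$ be Gaussian, with marginal covariances $V_0,V_1\succ0$ and cross-covariance $V_{01}$, and let $\bar P$ be the product of its marginals. If $\|V_0^{-1/2}V_{01}V_1^{-1/2}\|\le\rho<1$, then ${\rm dist}_k(P,\bar P)\le1/N+\rho\sqrt{k_N}$. In particular, the distance tends to $0$ when $(k+1)\rho^2\to0$, whatever the dimensions.*

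*Proof.* Fix the seed. The inputs that produce a given transcript form a product set, so under $\bar P$ the two scores are independent given the transcript.

Use the conditional quantiles of $s_1$ under $\bar P$ to cut $\mathbb R$ into at most $2N-1$ cells. Each cell is a single point or an open interval of conditional probability at most $1/N$. For transcripts of $\bar P$-probability zero, cut arbitrarily. Let both parties announce the cell of their score.

The extended transcript $\Pi$ has at most $k_N$ bits. It determines $\hat y$ unless both scores lie in the same open interval. That event is determined by $\Pi$ and has $\bar P$-probability at most $1/N$. Hence
$$|P(\hat y=1)-\bar P(\hat y=1)|\le1/N+{\rm TV}(P_\Pi,\bar P_\Pi).$$
Summing over transcripts gives (a).

For (b), local affine maps reduce the inputs to independent standard pairs with correlations $\rho_j\in[0,\rho]$, after padding with independent coordinates. Party 0 can turn correlation $\rho$ into $\rho_j$ by scaling and adding noise, and this operation preserves independence. So (6) and Pinsker's inequality apply. ∎

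**Lemma 2.** *Let $G,G_0,G_1$ be positive definite matrices of fixed size, depending on $q\to\infty$, and put $B_y=G^{-1/2}(G_y-G)G^{-1/2}$. Suppose that $q\|B_y\|_F^2=O(1)$ and $\frac q2\|B_1-B_0\|_F^2\to\mathcal I$. Under $N(0,G_0)^{\otimes q}$, the log-likelihood ratio $\mathcal L$ of $N(0,G_1)^{\otimes q}$ converges in law to $N(-\mathcal I/2,\mathcal I)$. The Bayes error $\frac12\mathbb E\min(1,e^{\mathcal L})$ therefore tends to $\Phi(-\sqrt{\mathcal I}/2)$.*

*Proof.* Write $G_0^{1/2}G_1^{-1}G_0^{1/2}=I-B$. Then $\|B\|_F=(1+o(1))\|B_1-B_0\|_F$. With independent standard normal vectors $z_l$,
$$\mathcal L=\tfrac12\sum_{l\le q}(z_l^TBz_l-\operatorname{tr}B)+\tfrac q2(\operatorname{tr}B+\log|I-B|).$$
Apply the central limit theorem to the sum and expand the logarithm. ∎

For $G=r\mathbf 1\mathbf 1^T+{\rm diag}(t_0,t_1)$ of size two, $|G|=r(t_0+t_1)+t_0t_1$, and direct calculation gives
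$$\tfrac12\big\|G^{-1/2}\,{\rm diag}(1,-1)\,G^{-1/2}\big\|_F^2=\frac1{|G|}+\frac{(t_0-t_1)^2}{2|G|^2}. \tag{7}$$

## Appendix B: Errors of the Two Reference Rules

The estimates below hold along arbitrary parameter sequences, and hence uniformly. By symmetry take $y=0$. Write $x=\mu_0+z$ and $\hat\mu_i=\mu_i+e_i$.

### A. Corrected QDA

Let Assumption 1 hold and $K^{-1}\Sigma_0\preceq\Sigma_1\preceq K\Sigma_0$. Put
$$D=2\,{\rm KL}(\mathcal N_0\|\mathcal N_1),\qquad\lambda(x)=2\log\frac{d\mathcal N_0}{d\mathcal N_1}(x),\qquad\varsigma=\frac{2p}{\sqrt{n-p}}.$$
If $l_j$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_0$, then
$$D=\sum_j(l_j-1-\log l_j)+\mu^T\Sigma_1^{-1}\mu\ \asymp\ \sum_j(l_j-1)^2+\mu^T\Sigma_1^{-1}\mu .$$
It follows that $\lambda(x)$ has mean $D$ and variance $O(D)$, and that $\sum_j|\log l_j|=O(\sqrt{pD})$.

By Hotelling's identity, $a_i^TW_i^{-1}a_i=A_i/\chi_i$, where $A_i=a_i^T\Sigma_i^{-1}a_i$ and $\chi_0,\chi_1$ are independent $\chi^2_{n-p}$ variables. Expanding in $e_i$ gives
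$$A_i=(x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)+p/n+O_P\big(\sqrt{(p+D)/n}\big).$$
In particular, $A_i=p+O_P(\sqrt{p(1+D)}+D)$. Bartlett's decomposition gives
$$\log\frac{|W_1|}{|W_0|}=\log\frac{|\Sigma_1|}{|\Sigma_0|}+O_P(\sqrt{p/n}).$$
Therefore
$$s_0-s_1=\lambda(x)+\varsigma Z+O_P\big(\sqrt{p(1+D)/n}+D/\sqrt n\big),$$
where $Z=\frac12(n-p)^{3/2}(\chi_1^{-1}-\chi_0^{-1})$ converges in law to $N(0,1)$. We draw three conclusions.

- **(Q1)** If $\varsigma\to\infty$, then $s_0-s_1=D+\varsigma Z+o_P(D+\varsigma)$, and the error is $\Phi(-D/\varsigma)+o(1)$.
- **(Q2)** If $D/(1+\varsigma)\to\infty$, the error tends to $0$.
- **(Q3)** If $\varsigma\to0$, $\Sigma_0=\Sigma_1$ and $D$ is bounded away from $0$, the error is $\Phi(-\sqrt D/2)+o(1)$.

### B. Nearest Centroid Rule

Scale the common covariance $\Sigma$ so that its spectrum lies in $[1,\kappa]$. We have
$$s_0-s_1=2z^T(\mu+e_0-e_1)+\|\mu-e_1\|^2-\|e_0\|^2 .$$
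This has mean $\|\mu\|^2\ge\mu^T\Sigma^{-1}\mu$ and variance $O(\kappa\|\mu\|^2+\kappa^2p/n)$. So the error tends to $0$ on $\Theta(\Delta,\kappa)$ if $n\ge p$ and $\Delta^2/\kappa\to\infty$.

Now let $\kappa$ and $p/n$ be bounded, and let $\|\mu\|^2+p/n$ be bounded away from $0$. Given $(e_0,e_1)$ the statistic is Gaussian. Chebyshev's inequality, applied to its conditional mean and variance, gives the error
$$\Phi\left(-\frac{\|\mu\|^2}{2\sqrt{\mu^T\Sigma\mu+\frac2n\operatorname{tr}\Sigma^2}}\right)+o(1). \tag{8}$$

Put $D=\mu^T\Sigma^{-1}\mu$ and $t=\|\mu\|^2/D\in[1,\kappa]$. Since $\Sigma\preceq(1+\kappa)I-\kappa\Sigma^{-1}$, we have $\mu^T\Sigma\mu\le D((1+\kappa)t-\kappa)$. Also $\operatorname{tr}\Sigma^2\le p\kappa^2$. The resulting bound on (8) decreases in $D$.

The worst-case error over $\Theta(\Delta,\kappa)$ is thus asymptotically at most the right side of (3), including when $c=0$. For $c=0$ the maximum is attained at $t=2\kappa/(1+\kappa)$ and equals $\Phi(-\Delta\sqrt\kappa/(1+\kappa))$.

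## Appendix C: Proof of Theorem 1

The upper bound is (Q1). For the lower bound, passing to subsequences and using monotonicity in $\Delta$, we may assume that $\Delta^2\sqrt{n-p}/p\to t\in(0,\infty)$.

It suffices to use priors with $\Sigma_0=\Sigma_1$ under which the squared Mahalanobis distance is $\Delta^2(1+o_P(1))$. Indeed, the same construction with $(1+\eta)\Delta$ lies in $\Theta'(\Delta,K)$ with probability tending to one, and we can then let $\eta\downarrow0$.

### A. The Prior

Fix $J\ge2$ and put $q=\lfloor p/J\rfloor$. The first $m_1=p-(J-1)q$ coordinates are independent standard normals in both classes. The others form blocks $j=1,\dots,J-1$ of size $q$. Block $j$ is preceded by $m_j=m_1+(j-1)q$ coordinates. Set
$$\bar h_j=\frac{m_j}{n-m_j},\qquad g_j=(1+\bar h_j)^2-1,\qquad\sigma_j^2=\frac{\Delta^2g_j}{q\sum_lg_l}.$$
Then $\bar h_j\asymp p/n$ and $\sigma_j^2\asymp n^{-1/2}$, so Assumption 2 gives
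$$(k+1)\sigma_j^2/\bar h_j\to0. \tag{9}$$

Consider an observation of class $i$ whose first $m_j$ coordinates are $w$. Each of its coordinates in block $j$ is generated as
$$\alpha+\beta^Tw+i\delta+\xi,\qquad\xi\sim N(0,1). \tag{10}$$
The noise $\xi$ is drawn afresh for each observation. The parameters $(\alpha,\beta)\sim N(0,M_jI)$ and $\delta\sim N(0,\sigma_j^2)$ are drawn independently for each coordinate and are shared by all observations. The $M_j$ are chosen below.

The two classes are Gaussian with a common covariance. Their squared Mahalanobis distance is the sum of all the $\delta^2$, which is $\Delta^2(1+o_P(1))$.

The *past* of block $j$ is the collection of the first $m_j$ coordinates of all $2n+1$ observations. From the past, party $i$ can compute the leverage
$$h_i=1/n+a_i^TW_i^{-1}a_i ,$$
where $a_i$ and $W_i$ use those coordinates only. Hotelling's identity and $\Delta^2=o(p)$ give $h_i/\bar h_j\to1$ in probability, and the law of $h_i$ does not depend on the $M_l$.

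Call a past *typical* if both $W_i$ are invertible and $|h_i/\bar h_j-1|\le\varepsilon_p$ for both $i$. We let $\varepsilon_p\to0$ so slowly that the past is typical with probability $1-o(1)$.

### B. Modification of One Block

Fix $y$, a typical past, and one coordinate of block $j$. Write $\sigma=\sigma_j$, and let $x_*$ be the value of this coordinate at the test point.

Party $i$ regresses the coordinate on its own past, with an intercept. Let $\hat\beta_i$ be the slope, $r_i$ the vector of training residuals, and $u_i$ the prediction residual at the test point. Its new data are equivalent to $(x_*,\hat\beta_i,u_i,r_i)$. The $r_i$ are independent of the other variables, and their laws do not depend on $y$. Moreover,
$$u_i=\xi_*+(y-i)\delta-e_i,$$
where $\xi_*$ is the test noise and the fitting errors $e_i\sim N(0,h_i)$ are independent.

The vector $Z=(u_0,u_1,\hat\beta_1-\hat\beta_0)$ is centered Gaussian and does not involve $(\alpha,\beta)$. Let $C_y$ be its covariance and $\bar C=(C_0+C_1)/2\succ0$. For a vector $v$ with first entries $v_0,v_1$,
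$$|v^T(C_y-\bar C)v|=\frac{\sigma^2}2|v_0^2-v_1^2|\le\frac\sigma2\Big[(v_0+v_1)^2+\frac{\sigma^2}4(v_0-v_1)^2\Big]\le\frac\sigma2\,v^T\bar Cv. \tag{11}$$
The last step keeps only the contributions of $\xi_*$ and $\delta$ to $\bar C$.

Choose vectors $\lambda_0,\lambda_1$ such that
$$b=\hat\beta_1-\hat\beta_0-\lambda_0u_0-\lambda_1u_1$$
is uncorrelated with $(u_0,u_1)$ under $\bar C$. Let $V$ be the covariance of $b$ under $\bar C$. Neither the $\lambda_i$ nor $V$ depend on $y$. Since the past is fixed, the parties may replace their slopes by
$$\tilde\beta_0=\hat\beta_0+\lambda_0u_0,\qquad\tilde\beta_1=\hat\beta_1-\lambda_1u_1,$$
whose difference is $b$.

We now generate nearly the same data in a second way. Let $\zeta=(\zeta',\zeta'')$ have the law of $(\alpha+\beta^Tw_*,\beta)$, where $w_*$ is the past of the test point. Let $\xi\sim N(0,1)$, and set
$$x_*=\zeta',\qquad\tilde\beta_i=\zeta''+d_i,\qquad u_i=\xi+\nu_i. \tag{12}$$
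Here $\zeta$, $\xi$ and the centered Gaussian vector $(\nu_0,d_0,\nu_1,d_1)$ are independent. The covariances of the latter are
$$\operatorname{Var}\nu_i=h_i+\sigma^2\mathbf 1\{i\ne y\},\qquad\operatorname{Cov}d_i=V/2,\qquad\operatorname{Cov}(d_0,d_1)=\tfrac12(V-\operatorname{Cov}_yb),$$
$$\operatorname{Cov}(d_1,\nu_0)=\operatorname{Cov}_y(b,u_0),\qquad\operatorname{Cov}(d_0,\nu_1)=-\operatorname{Cov}_y(b,u_1),$$
and all others vanish. The subscript $y$ refers to $C_y$.

By (11),
$$\|V^{-1/2}(\operatorname{Cov}_yb-V)V^{-1/2}\|\le\frac\sigma2,\qquad\|V^{-1/2}\operatorname{Cov}_y(b,u_i)\|\le\frac\sigma2\sqrt{1+h_i+\sigma^2}.$$
So the normalized cross-covariance between $(\nu_0,d_0)$ and $(\nu_1,d_1)$ has norm $\rho=O(\sigma/\bar h_j^{1/2})$. For large $p$ this is less than one, and the prescribed Gaussian law exists.

By construction, $(u_0,u_1,d_1-d_0)$ in (12) has the true law of $(u_0,u_1,b)$. In both models, $(x_*,\tilde\beta_0)$ is $\zeta$ plus a variable independent of $\zeta$. By (5), the two models merge in total variation as $M_j\to\infty$.

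Define the *modified block* by (12), independently over its $q$ coordinates, but with $(\nu_0,d_0)$ and $(\nu_1,d_1)$ made independent. Condition on all the variables $\zeta,\xi,r_0,r_1$. Lemma 1(b) and (9) show that this change costs $o(1)$ in ${\rm dist}_k$, uniformly over typical pasts.

In the modified block, $(\zeta,d_0,d_1,r_0,r_1)$ is independent of $(u_0,u_1)$, and its law does not depend on $y$. The conditional likelihood ratio between the labels is therefore that of $q$ independent Gaussian pairs with covariance
$$G_y=\mathbf 1\mathbf 1^T+{\rm diag}\big(h_0+\sigma^2y,\ h_1+\sigma^2(1-y)\big). \tag{13}$$
After an atypical past, let the modified block consist of independent standard normals.

### C. Modification of All Blocks

Let $P_y^{(j)}$ use modified blocks up to block $j$ and the mechanism (10) afterwards. Thus $P^{(0)}_y=P_y$. We show by induction that ${\rm dist}_k(P_y,P_y^{(j)})\to0$.

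Party $i$ alone can decide whether its part of the past is typical, so this event is the output of a $0$-bit rule. By the induction hypothesis, the past of block $j$ is therefore typical with probability $1-o(1)$ under $P_y^{(j-1)}$.

Given $p$ and $M_1,\dots,M_{j-1}$, choose $M_j$ so large that the total variation error in part B, averaged over typical pasts, is at most $1/p$ for both labels.

For fixed $y$, the later blocks are produced by local processing, because all their parameters and noises can be placed in the seed. Conditioning on the past now gives ${\rm dist}_k(P_y^{(j-1)},P_y^{(j)})\to0$, which completes the induction.

### D. Conclusion

Take $Q_y=P_y^{(J-1)}$. Pass to a subsequence on which each $q\sigma_j^4/g_j$ has a limit $\mathcal I_j$.

For a typical past, the average of the two matrices (13) has determinant $g_j(1+o(1))$, and $(h_0-h_1)^2=o(g_j)$. By (7) and Lemma 2, the conditional log-likelihood ratio of block $j$ converges under $Q_0$ to $N(-\mathcal I_j/2,\mathcal I_j)$, uniformly over typical pasts.

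Taking conditional characteristic functions block by block, we find that $\log(dQ_1/dQ_0)$ converges under $Q_0$ to $N(-\mathcal I/2,\mathcal I)$, where
$$\mathcal I=\sum_j\mathcal I_j=\lim\frac{\Delta^4}{q\sum_jg_j}.$$
The denominator is a Riemann sum, with relative error $O(1/J)$, for
$$\int_0^p\big[(1-m/n)^{-2}-1\big]\,dm=\frac{p^2}{n-p}.$$
Hence $\mathcal I=t^2(1+O(1/J))$. By (4), every $k$-bit rule has average error at least $\Phi(-\sqrt{\mathcal I}/2)-o(1)$. Letting $J\to\infty$ proves the theorem. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

The upper bound in Theorem 2 follows from (8) and the concentration of $\|\delta\|^2$ and $\delta^T\Sigma\delta$. We prove the lower bound.

### A. Reduction

The input of party $i$ is equivalent to $(x,a_i,X_i)$, where $X_i$ is the matrix of $n-1$ orthonormal contrasts of its samples. By (5), for $M$ large we may take $x$ independent of the label and the other inputs, at a cost $o(1)$.

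Move $x$ and $U$ into the seed. The data are now generated with $U=I$. The columns of $X_0,X_1$ are i.i.d. $N(0,\Sigma)$ and independent of $(a_0,a_1)$. Put
$$\bar a=(a_0+a_1)/2,\qquad d=\sqrt p\,(a_1-a_0).$$
Let $\phi(\bar a,d,X_0,X_1)$ be the probability, over the seed, that $\hat y=1$. Since $U$ is Haar, $\phi$ is invariant under a common rotation of its arguments.

The pair $(\bar a,d)$ is centered Gaussian, with
$$\operatorname{Cov}\bar a=\bar\Sigma=\Big(1+\frac1{2n}\Big)\Sigma+\frac\Lambda{4p},\qquad\operatorname{Cov}d=\Gamma=\Lambda+\frac{2p}n\Sigma,\qquad\operatorname{Cov}(d,\bar a)=\frac{(-1)^y\Lambda}{2\sqrt p}.$$
Given $\bar a$, therefore, $d\sim N((-1)^ym,\Gamma')$, where $m=\Lambda\bar\Sigma^{-1}\bar a/(2\sqrt p)$ and $\|\Gamma'-\Gamma\|=O(1/p)$. Define
$$m_0=\frac{\bar a^Tm}{\bar a^T\Gamma'\bar a}\,\Gamma'\bar a,\qquad\ell=(-1)^y(m-m_0).$$
Then $\ell\perp\bar a$ and $\|\ell\|=O(\|\bar a\|/\sqrt p)$. We shall prove that, for each $y$ and uniformly over rules,
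$$\mathbb E\phi(\bar a,d,X_0,X_1)=\mathbb E\phi(\bar a,d-\ell,X_0,X_1)+o(1). \tag{14}$$

This suffices. On the right side, $(\bar a,X_0,X_1)$ has the same law for both labels, and conditionally $d-\ell\sim N((-1)^ym_0,\Gamma')$. The Bayes error of that problem is
$$\mathbb E\,\Phi\big(-|\bar a^Tm|/\sqrt{\bar a^T\Gamma'\bar a}\big).$$
Since $\bar a^Tm=\operatorname{tr}\Lambda/(2\sqrt p)+O_P(1)$ and $\bar a^T\Gamma'\bar a=(1+o_P(1))\operatorname{tr}\Gamma\Sigma$, this is the value in Theorem 2.

### B. Writing the Shift as a Rotation

Let $d_\perp$ be the component of $d$ orthogonal to $\bar a$. Let $\upsilon$ be independent and uniform on $[-p^{-3/4},p^{-3/4}]$.

Define $R=R(\bar a,d,\upsilon)$ as the plane rotation that turns the direction of $d_\perp$ into that of $d_\perp-(1+\upsilon)\ell$. Set $R=I$ instead if $\|\ell\|>C_0$ or $\|d_\perp\|^2<p/C_0$. For a large constant $C_0$, this exception has probability $o(1)$.

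In all cases $R\bar a=\bar a$ and $\|R-I\|_F\le Cp^{-1/2}$. Since $\|d-d_\perp\|=O_P(1)$, a first-order expansion gives
$$\Big\|R-I-\frac{d\ell^T-\ell d^T}{\|d_\perp\|^2}\Big\|_F=O_P(1/p). \tag{15}$$

We claim that
$${\rm TV}\big((\bar a,Rd),(\bar a,d-\ell)\big)\to0. \tag{16}$$
Let $S_\upsilon$ multiply the component orthogonal to $\bar a$ by $1+\upsilon$. Consider a Gaussian vector whose mean has bounded norm and whose covariance is bounded above and below. Applying $S_\upsilon$ changes its law by $O(|\upsilon|\sqrt p)=o(1)$ in TV.

We may therefore replace $d$ by $S_\upsilon d$ in the expression $Rd$. Outside the exceptional event,
$$R(\bar a,S_\upsilon d,\upsilon)\,S_\upsilon d=S_{\upsilon'}(d-\ell),\qquad1+\upsilon'=(1+\upsilon)\frac{\|d_\perp\|}{\|d_\perp-\ell\|}.$$
As $\ell^Td=O_P(1)$, the ratio of norms is $1+O_P(1/p)$. Given $(\bar a,d)$, the uniform laws of $\upsilon'$ and $\upsilon$ are thus at TV distance $O_P(p^{-1/4})$. Replace $\upsilon'$ by $\upsilon$, and then remove $S_\upsilon$ by the same Gaussian estimate. This proves (16).

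### C. The Rotation Cannot Be Detected

Condition on $(a_1,\upsilon)$, so that $a_0$, $\ell$ and $R$ are functions of $d$. The input $(a_0,X_0)$ of party 0 is independent of $X_1$. Call this product law $\bar P$.

Replacing $X_1$ by $R^TX_1$ gives a law $P$ with density $L_d(X_1)$ relative to $\bar P$. Here $L_d$ is the likelihood ratio of $N(0,R^T\Sigma R)^{\otimes(n-1)}$ to $N(0,\Sigma)^{\otimes(n-1)}$. Put
$$\Xi=\Sigma^{-1/2}R^T\Sigma R\Sigma^{-1/2}-I.$$
Let primes denote the quantities built from a conditionally independent copy $d'$ of $d$. A Gaussian integral over $X_1$ gives
$$\mathcal K:=\mathbb E_{X_1}[L_dL_{d'}]=|I-\Xi\Xi'|^{-(n-1)/2}=\exp\Big(\frac{n-1}2\operatorname{tr}\Xi\Xi'+O(1/p)\Big).$$
Since $\|\Xi\|_F\le Cp^{-1/2}$, the variable $\mathcal K$ is bounded.

Given $a_1$, the vector $d$ is Gaussian with bounded covariance. Its conditional mean has norm $O_P(1)$, because $\|\operatorname{Cov}(d,a_1)\|=O(p^{-1/2})$. Hence, for every deterministic $A$ of bounded norm,
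$$d^TAd'=O_P(\sqrt p),\qquad d^TA\ell',\ \ \ell^TAd',\ \ \ell^TA\ell'=O_P(1).$$
Substituting (15) gives $\operatorname{tr}\Xi\Xi'=O_P(p^{-3/2})$. Thus $\mathbb E|\mathcal K-1|\to0$.

By the Cauchy–Schwarz inequality, for all $F$ and $G$,
$$|(P-\bar P)(F\times G)|^2\le\mathbb E_{X_1}\Big[\big(\mathbb E_{d,X_0}[\mathbf 1_F(L_d-1)]\big)^2\Big]\le\mathbb E\big[|\mathcal K-1|\ \big|\ a_1,\upsilon\big].$$
Apply Lemma 1(a), average over $(a_1,\upsilon)$, and let first $p$ and then $N$ tend to infinity. This shows that replacing $X_1$ by $R^TX_1$ changes $\mathbb E\phi$ by $o(1)$.

Next condition on $(a_0,\upsilon)$. The input $(a_1,R^TX_1)$ of party 1 is independent of $X_0$, so the same argument replaces $X_0$ by $R^TX_0$. Using the invariance of $\phi$, we obtain
$$\mathbb E\phi(\bar a,d,X_0,X_1)=\mathbb E\phi(\bar a,d,R^TX_0,R^TX_1)+o(1)=\mathbb E\phi(\bar a,Rd,X_0,X_1)+o(1).$$
Together with (16), this proves (14) and Theorem 2. ∎

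### D. Proof of Corollary 1

The upper bound is in Appendix B. For the lower bound, write $t=\omega+\kappa(1-\omega)$ with $\omega\in[0,1]$. Let $E$ be an orthogonal projection of rank $\lfloor\eta p\rfloor$, and take
$$\Sigma=E+\kappa(I-E),\qquad\Lambda=(1+\eta)\Delta^2\Big[\frac\omega\eta E+\frac{\kappa(1-\omega)}{1-\eta}(I-E)\Big].$$
Then $\delta^T\Sigma^{-1}\delta\to(1+\eta)\Delta^2$ in probability, so the prior concentrates on $\Theta(\Delta,\kappa)$. Letting $p\to\infty$ and then $\eta\downarrow0$,
$$\tfrac1p\operatorname{tr}\Lambda\to\Delta^2t,\qquad\tfrac1p\operatorname{tr}\Lambda\Sigma\to\Delta^2((1+\kappa)t-\kappa),\qquad\tfrac1n\operatorname{tr}\Sigma^2\to c\kappa^2 .$$
Theorem 2 now gives (3). ∎

## Appendix E: Proofs of Proposition 1 and Theorem 3

### A. The Prior

Fix $\varepsilon\in(0,1/4)$. Put $q=\lfloor\varepsilon^2p\rfloor$, $m=p-q$ and $T=(\kappa-1)/(2\sqrt\kappa)$. An observation of class $i$ is
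$$\big(\sqrt{1+T^2}\,w,\ \ \alpha+i\delta+Bw+\xi\big),\qquad w\sim N(0,I_m),\quad\xi\sim N(0,I_q).$$
The parameters are independent:

- $\alpha\sim N(0,MI_q)$, with $M$ large;
- $\delta\sim N(0,\sigma^2I_q)$, with $q\sigma^2=(1+\varepsilon)\Delta^2$;
- $B$ has i.i.d. centered normal entries of variance $T^2/((1+2\varepsilon)^2m)$.

With probability tending to one, $\|B\|\le T$, and the squared Mahalanobis distance $\|\delta\|^2$ is at least $\Delta^2$.

In the singular bases of $B$, the covariance then splits into scalars $1+T^2$ and $2\times2$ blocks of determinant $1+T^2$ and trace at most $2(1+T^2)$. Its eigenvalues lie between the two values
$$\sqrt{1+T^2}\,\big(\sqrt{1+T^2}\pm T\big)=\sqrt{1+T^2}\,\kappa^{\pm1/2}.$$
So the prior concentrates on $\Theta(\Delta,\kappa)$.

### B. Reduction

Condition on the vectors $w$ of all observations. Condition also on the restriction of $B$ to the orthogonal complement of the test vector $w_*$. The laws of these variables do not depend on $y$.

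What remains of $B$ is $Bw_*$, whose entries are i.i.d. $N(0,\tau^2)$. With probability tending to one,
$$L:=1+\tau^2\ge(1+T^2)/(1+3\varepsilon)^2 .$$
Give party $i$ its intercept $\alpha+i\delta$, which only enlarges the set of rules. The $q$ coordinates are now i.i.d., and we describe one of them.

Let $\psi$ be the corresponding entry of $Bw_*$. Apart from independent residuals, the training data of party $i$ reduce to a least squares estimate $\psi+e_i$. Its error variance is $\|w_*\|^4/\sum_{l\in\mathcal T_i}(w_l^Tw_*)^2=(1+o_P(1))\,m/n$. Since the parties can add noise, we may lower both variances to $h=p/(2n)$.

Party $i$ also knows the test coordinate minus its intercept, which we call $v_i$. By (5), the test coordinate itself can then be treated as part of the seed. Write $\bar y=1-y$. After changing the sign of $\delta$ if necessary,
$$v_y=\psi+\xi,\qquad v_{\bar y}=\psi+\xi+\delta .$$

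Put $\vartheta=\tau^2/L$ and $\chi=\psi-\vartheta v_y$. Then $\chi\sim N(0,\vartheta)$ is independent of $(v_0,v_1)$. The input of party $i$ is equivalent to $(v_i,u_i)$, where $u_i=\psi+e_i-\vartheta v_i$. Explicitly,
$$u_y=\chi+e_y,\qquad u_{\bar y}=\chi+e_{\bar y}-\vartheta\delta .$$

### C. Modification and Conclusion

Write $\delta=bv_{\bar y}+\delta'$, with $b=\sigma^2/(L+\sigma^2)$, so that $\delta'$ is independent of $v_{\bar y}$.

Given $(\chi,v_{\bar y})$, the input of party $y$ is a function of $(\delta',e_y)$. That of party $\bar y$ is a function of $e_{\bar y}-\vartheta\delta'$. Their normalized cross-covariance is at most $\sigma/\sqrt h$, and $(k+1)\sigma^2/h\to0$ by hypothesis. By Lemma 1(b), we may replace $\delta'$ in $u_{\bar y}$ by an independent copy, at a cost $o(1)$ in ${\rm dist}_k$. Call the resulting law $Q_y$.

Under $Q_y$, each of the pairs $(v_0,v_1)$ and $(u_0,u_1)$ keeps its law. The two pairs are correlated only through the term $-\vartheta bv_{\bar y}$ in $u_{\bar y}$. We apply Lemma 2 with $G={\rm diag}(G_v,G_u)$, where
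$$G_v=L\mathbf 1\mathbf 1^T+\tfrac12\sigma^2I,\qquad G_u=\vartheta\mathbf 1\mathbf 1^T+\big(h+\tfrac12\vartheta^2\sigma^2\big)I .$$

By (7), the two diagonal blocks contribute at most $q\sigma^2/L$ and $q\sigma^4/(2h)$ to $\frac q2\|B_1-B_0\|_F^2$.

The off-diagonal block of $B_y$ has rank at most one. The covariance of $(v_0,v_1)$ is at most $2G_v$, and $G_u\succeq hI$. The norm of this block is therefore at most
$$b\sqrt{2(L+\sigma^2)/h}\le\sigma^2\sqrt{2/h}.$$

Altogether,
$$\frac q2\|B_1-B_0\|_F^2\le\frac{q\sigma^2}L+\frac{Cq\sigma^4}h\le(1+\varepsilon)(1+3\varepsilon)^2\frac{4\kappa\Delta^2}{(1+\kappa)^2}+C_\varepsilon\frac{n\Delta^4}{p^2}.$$
The same estimates give $q\|B_y\|_F^2=O(1)$. Lemma 2, applied along subsequences, and (4) prove Proposition 1 once $\varepsilon$ is small enough in terms of $\eta$. ∎

### D. Proof of Theorem 3

Suppose that the ratio diverges. Use the nearest centroid rule when $\kappa\le1+p/\sqrt n$, and corrected QDA otherwise. The error tends to $0$ by Appendix B.

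Conversely, suppose that the ratio is bounded along a subsequence. If $\Delta$ is bounded along a further subsequence, the Bayes error $\Phi(-\Delta/2)$ stays away from $0$.

Otherwise $\Delta\to\infty$, and so $p/\sqrt n\to\infty$. Then $\Delta^2/\kappa$ and $\Delta^2\sqrt n/p$ are bounded, and $n\Delta^2/p^2\to0$. Proposition 1, with $\kappa$ replaced by $\min\{\kappa,\Delta^2\}$, keeps the error away from $0$. ∎

## Appendix F: Proof of Theorem 4

Let $n(k+1)/p^2\to0$. For $\kappa<\infty$, Proposition 1 gives the lower bound and Appendix B the upper bound. The case $\kappa=\infty$ follows from monotonicity in $\kappa$ and the trivial bound $1/2$.

Now let $n(k+1)/p^2\to\infty$. The Bayes error is a lower bound, so we only need a rule that attains it. We argue along subsequences. If $k$ is bounded, then $n/p^2\to\infty$ and (Q3) applies. So assume that $k\to\infty$, and choose $\tau\to0$ such that $\tau^{-2}(1+p^2/n)=o(k)$.

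### A. The Protocol

Let $f_i$ be the density of $N(\hat\Sigma_i^{-1}a_i,\ \tau^2\hat\Sigma_i^{-1})$, which party $i$ knows. For $i=0,1$ in turn, the parties use a new shared Poisson process of points $(v,t)\in\mathbb R^p\times\mathbb R_+$ with Lebesgue intensity. Each point carries an independent uniform tag of $\lfloor k/3\rfloor$ bits.

1. Party $i$ selects the point that minimizes $t/f_i(v)$, calls its first component $v_i$, and sends its tag.
2. The other party lists the points with $t/f_{1-i}(v)\le2^{k/4}$. It accepts if exactly one of them has that tag, and reports the outcome with one bit.

This uses at most $k$ bits when $k\ge6$. If both rounds are accepted, the scores are $s_i=-(v_0+v_1)^Ta_i$, where each party uses the point it decoded. Otherwise both parties use corrected QDA.

By the Poisson mapping theorem, $v_i$ has density $f_i$, and the minimum $E_i$ of $t/f_i(v)$ is standard exponential. The list has expected size $2^{k/4}$, so a wrong point in it carries the transmitted tag with probability at most $2^{k/4-\lfloor k/3\rfloor}\to0$.

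The selected point is missing from the list only if $E_if_i(v_i)/f_{1-i}(v_i)>2^{k/4}$. We have $\mathbb E_{f_i}[\log(f_i/f_{1-i})]_+\le{\rm KL}(f_i\|f_{1-i})+1$. By Markov's inequality, both rounds therefore succeed with probability tending to one whenever both divergences are $o_P(k)$.

### B. Its Error

The divergences and the law of $(v_0+v_1)^T(a_1-a_0)$ are invariant under invertible linear maps. So take $\Sigma=I$ and, by symmetry, $y=0$. Put $D=\|\mu\|^2\ge\Delta^2$ and $d=a_1-a_0$. Then
$$\|\hat\Sigma_i^{-1}-I\|=O_P(\sqrt{p/n}),\qquad\|d\|^2=O_P(D),\qquad\|a_i\|^2=O_P(p+D),\qquad a_i^Td=O_P(D).$$
The formula for the divergence between Gaussian laws gives
$${\rm KL}(f_i\|f_{1-i})=O_P\big(\tau^{-2}(D+p^2/n)\big). \tag{17}$$

The matrix $\hat\Sigma_i$ is rotation invariant and independent of $(a_i,d)$. Splitting $a_i$ into its components along $d$ and orthogonal to $d$, we get
$$a_i^T(\hat\Sigma_i^{-1}-I)d=O_P\Big(\sqrt{p/n}\,\big(|a_i^Td|+\|a_i\|\|d\|/\sqrt p\big)\Big)=o_P(D).$$
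The sampling noise in $v_i$ adds $O_P(\tau\sqrt D)$ to $v_i^Td$. Hence
$$(v_0+v_1)^Td=(a_0+a_1)^Td+o_P(D)=D+2(x-\mu_0)^T\mu+o_P(D).$$
This statistic has error $\Phi(-\sqrt D/2)+o(1)$.

Two cases remain, along subsequences. If $D=O(1+p^2/n)$, then (17) is $o_P(k)$, so the protocol succeeds with probability tending to one and the error is at most $\Phi(-\Delta/2)+o(1)$. If $D/(1+p^2/n)\to\infty$, the statistic above has vanishing error, and so does the QDA fallback by (Q2). This proves the theorem. ∎
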